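# Dynamic Pricing with Model Misspecification in Random-Coefficient Markets

Claude

*Autonomous unpublished manuscript*

We study multi-product dynamic pricing when the seller's model of how features affect demand may be arbitrarily wrong. Customers follow the random-coefficient logit model. The distribution of tastes is unknown and nonparametric, and each product has an unobserved appeal that may change arbitrarily in every period. We show that this problem is almost as easy as one in which the entire revenue function is revealed after each period. If order $\log T$ customers arrive in each of $T$ periods, the regret against any class of pricing rules is at most twice the full-information regret plus $T^{1/2+o(1)}$. The added term does not depend on the class, the number of products, or the price constraints. A logarithmic market size is necessary: with $o(\log T)$ customers per period, every policy can be forced to lose $T^{1-o(1)}$. The upper bound rests on a general reduction in which candidate models report counterfactual revenues and are audited against sales. In the single-product model of Nambiar, Simchi-Levi and Wang, the same reduction lowers the $T^{2/3}$ bounds for price ladders and non-IID features to $\sqrt{T\log T}$.

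*Key words:* revenue management; pricing; model misspecification; endogeneity; random-coefficient logit; online learning

## 1. Introduction

A seller who prices on features rarely knows how they drive demand. Nambiar, Simchi-Levi and Wang (2019), hereafter NSW, observed that the resulting error is itself a source of price endogeneity. With expected demand $bp+f(x)$, they use random price shocks as an instrument for $b$, and learn the best linear pricing rule although $f$ is nonlinear.

Their model separates demand into a stable response to price and a remainder that the seller cannot model. Empirical industrial organization makes the same separation. In its standard demand system (Berry et al. 1995), the stable part is the distribution of customer tastes, and the remainder is an unobserved quality for each product and period.

That system is much harder to learn. Prices interact across products, the remainder enters nonlinearly, and the stable part may be infinite-dimensional. The response to a price shock changes with the hidden qualities, so there is no single slope for an instrument to recover. We ask how much such a seller must lose because she learns only from her own sales.

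### 1.1. Overview

Our benchmark for difficulty is *full information*, where the seller sees after each period what every price vector would have earned. Let $\mathrm{Full}(T)$ be the regret attainable in that setting against a class $\Pi$ of pricing rules. Our main result, Theorem 2, is that

$$\mathrm{Regret}(T)\le 2\,\mathrm{Full}(T)+\sqrt T\,\exp\!\big(C(\log T)^{d/(d+1)}\big)$$

whenever at least $C\log T$ customers arrive per period. Here $d$ is the number of random coefficients. The constant $C$ is independent of the number of products, so most products may have no sales in a given period. No concavity or identification condition is needed.

Theorem 3 shows that the logarithmic market size is a threshold. Below it, regret can be almost linear, even with known tastes and only $T^{o(1)}$ products.

The algorithm gives each candidate taste distribution its own full-information learner and chooses among these learners. There are too many candidates to try one at a time. Theorem 1 shows that the cost of choosing is instead governed by the *rank* of the candidates' counterfactual predictions. We prove that this rank is $T^{o(1)}$.

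### 1.2. Background and Literature Review

NSW prove regret $O(\sqrt T)$ for IID features and $O(T^{2/3})$ for price ladders or non-IID features. They ask whether the non-IID bound is optimal. Bu et al. (2022) learn $f$ under smoothness assumptions, and Chai et al. (2024) obtain dimension-free rates in a correctly specified linear model. Xu and Wang (2022) compete with linear rules under arbitrary valuations, at rate $T^{2/3}$. For one product, Dai et al. (2026) and Zuo (2026) approach full-information rates by offering menus.

For several products, logit pricing has been studied with correctly specified utilities (Javanmard et al. 2020, Zhang et al. 2026). Mueller et al. (2019) allow changing demand that is linear and of low rank. General contextual bandit bounds (Auer et al. 2002) involve the number of price vectors, which is exponential in the number of products. Semiparametric bandits (Krishnamurthy et al. 2018) allow an arbitrary confounder, but it shifts all rewards equally. Ours changes which price is best.

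The inversion from market shares to qualities is due to Berry (1994). Econometric work studies identification from instruments (Berry and Haile 2014), and estimation with many more customers than products (Berry et al. 2004). We know of no earlier regret guarantee of order $T^{1/2+o(1)}$ for this demand system with arbitrary hidden qualities.

Several ingredients of our analysis have precedents:

- Liu et al. (2025) pair candidate models with full-information learners when the changing rewards are observed directly.
- Our score combines doubly robust estimation (Dudík et al. 2011) with the least-squares estimator and bonus of linear bandits (Bartlett et al. 2008). Here the linear structure is across models, and revenue need not be linear in any features of the action.
- Unbiased estimation of a polynomial approximation is a standard way to remove bias (Wu and Yang 2016; see also Nacu and Peres 2005). We use a change of variable from Barvinok (2016) to make it dimension-free.
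- Our rank bound follows the approximation theory of holomorphic maps (Cohen and DeVore 2015).
- Hidden tensors appear in the bandit lower bounds of Huang et al. (2021).

**Notation.** Logarithms are natural and $T\ge2$. The probability simplex on $\{0,\dots,n\}$ is $\Delta$, with vertices $e_0,\dots,e_n$. Let $\Delta_\rho$ be its open $\rho$-neighborhood in $(\mathbb C^{n+1},\|\cdot\|_1)$. The function $\mathrm{clip}$ projects onto $[-1,1]$. Constants $C$ may change from line to line.

## 2. Model

In period $t=1,\dots,T$, nature chooses features $x_t$, a feasible price set $P_t$, and a hidden demand state. The seller sees $x_t$ and $P_t$, posts $p_t\in P_t$, and observes sales and revenue $Y_t$. Given the state, price $p$ has expected revenue $R_t(p)$.

### 2.1. Applications of the Model

**Random-coefficient logit demand.** There are $n$ products and an outside option $0$, and $P_t\subseteq[0,1]^n$. Product $j$ has known attributes $z_j=z_j(x_t,p)\in\mathbb R^d$, which typically include its price. We assume $\|z_j\|_1\le Z$ for a known $Z\ge1$, and set $z_0=0$ and $p_0=0$.

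Tastes $\beta$ follow a fixed but unknown distribution $F$ on $[-1,1]^d$. The hidden state is a nonzero vector $w_t\ge0$ of appeals, so that $\log w_{t,j}$ is the mean utility of option $j$. A customer chooses $j$ with probability

$$s_j(w_t,z;F)=\int\frac{w_{t,j}\,e^{\beta\cdot z_j}}{\sum_{k=0}^n w_{t,k}\,e^{\beta\cdot z_k}}\,dF(\beta).\tag{1}$$

In each period $M$ customers choose independently. The seller observes their choices $X_1,\dots,X_M\in\{e_0,\dots,e_n\}$. Revenue is measured per customer, so $R_t(p)=\sum_jp_js_j$.

**Quasi-linear demand.** There is one product, and $P_t\subseteq[0,p_{\max}]$. Demand is

$$D_t=bp_t+\xi_t+\zeta_t,\tag{2}$$

where $-\bar b\le b\le-\underline b<0$ and $|\xi_t|\le\bar f$. Given everything up to the posting of $p_t$, the noise $\zeta_t$ has mean zero and variance at most $\sigma^2$. These bounds are known. NSW take $\xi_t=f(x_t)$.

### 2.2. Model Misspecification and Non-anticipating Pricing Policies

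We impose no relation between the hidden state and the features. Both may depend on the whole past. The set $P_t$ may depend on the current state, as when a manager sets price ranges using private information. The seller may randomize, and nature does not see her current draw.

The seller's model of the features enters only through a class $\Pi$ of rules $\pi(x,P)\in P$. No rule in $\Pi$ need be close to optimal.

### 2.3. Price Endogeneity and Counterfactual Revenue

A seller who knew the price response could undo the effect of her own price. In (2), the quantity $p(D_t+b(p-p_t))$ is unbiased for $R_t(p)$, however $p_t$ was chosen.

In (1), each share vector $y\in\Delta$ comes from a unique $w\in\Delta$ (Berry 1994). Indeed, $w$ vanishes off the support of $y$. On the support, $\log w$ maximizes

$$y\cdot\xi-\int\log\sum_ke^{\xi_k+\beta\cdot z_k}\,dF(\beta),$$

which is strictly concave and coercive modulo constants. For an alternative price $p'$ with attributes $z'$, define

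$$H_F(y)=\sum_jp'_j\,s_j(w,z';F),\qquad\text{where } s(w,z;F)=y.\tag{3}$$

At the true $F$ and the true shares, this equals $R_t(p')$. The seller knows neither.

## 3. Audited Counterfactual Algorithm

Let $G$ be a set of $N\ge2$ candidate models. After period $t$, each $g\in G$ uses the sales data to form a *report* $\hat R_{t,g}:P_t\to\mathbb R$. In the following conditions, expectations are conditional on everything up to the posting of $p_t$.

- **(A1)** $\mathrm E[Y_t^2]\le B^2$ and $\mathrm E[\hat R_{t,g}(p)^2]\le B^2$ for all $t,g,p$.
- **(A2)** Some fixed $g^*\in G$ has $|\mathrm E[\hat R_{t,g^*}(p)]-R_t(p)|\le\varepsilon$ for all $t,p$.
- **(A3)** The seller knows a linear space $W$ of functions on $G$ that contains the constants and has dimension at most $r$. For every $t$, $p$ and realization of sales, the function $g\mapsto\hat R_{t,g}(p)$ is within $\varepsilon$ of $W$ in the supremum norm.

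A *full-information learner* sees $(x_t,P_t)$, outputs a distribution on $P_t$, and then receives an entire revenue function.

**Algorithm 1 (Audited counterfactuals).** Start one copy of the learner for each $g$. Let $\mu_1$ be uniform on $G$, and set $\eta=B^{-1}\sqrt{\log N/(66rT)}$. In period $t$:

1. Obtain a distribution $\nu_{t,g}$ from each copy, and draw $a_t(g)\sim\nu_{t,g}$.
2. Draw $g_t\sim\mu_t$, post $p_t=a_t(g_t)$, and observe sales.
3. Give each copy $g$ its own report $\hat R_{t,g}$.
4. Let $(\psi_i)$ be an orthonormal basis of $W$ in $L^2(\mu_t)$. Set $K_t(g,h)=\sum_i\psi_i(g)\psi_i(h)$ and $\lambda_t(g)=K_t(g,g)$. Compute the score
$$S_t(g)=\hat R_{t,g}(a_t(g))+K_t(g,g_t)Y_t-\sum_h\mu_t(h)K_t(g,h)\hat R_{t,g}(a_t(h)).\tag{4}$$
5. Set $\mu_{t+1}(g)\propto\mu_t(g)\exp\{\mathrm{clip}(\eta S_t(g))+\chi_t(g)\}$, with bonus
$$\chi_t(g)=\min\big\{2,\ 2\eta\varepsilon\sqrt{\lambda_t(g)}+3\eta^2B^2\lambda_t(g)\big\}.$$

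The first term of (4) is what model $g$ claims its own price would have earned. The other two terms are the audit. They compare the model's claims about all recommended prices with actual revenue.

### 3.1. Performance Metric and Regret Bound

Write $\pi_t=\pi(x_t,P_t)$. Regret is measured on the realized sequence of states:

$$\mathrm{Regret}(T)=\sup_{\pi\in\Pi}\mathrm E\sum_{t=1}^T\big[R_t(\pi_t)-R_t(p_t)\big].$$

The regret of copy $g^*$ on its own reports is

$$\mathrm{Reg}^*=\sup_{\pi\in\Pi}\mathrm E\sum_{t=1}^T\Big[\hat R_{t,g^*}(\pi_t)-\int\hat R_{t,g^*}\,d\nu_{t,g^*}\Big].$$

**Theorem 1.** *Under (A1)–(A3), Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le\mathrm{Reg}^*+17B\sqrt{rT\log N}+22\,\varepsilon\sqrt r\,T.$$

To see why, take $\varepsilon=0$. The audit of the correct model has mean zero. Averaged over all models, the audits cancel the claims and leave exactly $Y_t$. Exaggerated claims therefore cannot raise the average score above what the seller really earns. The recommended prices may depend on $g$ in any way. All proofs are in the Appendix.

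### 3.2. An Upper Bound for Random-Coefficient Demand

Suppose the learner has regret at most $\mathrm{Full}(T)$ against $\Pi$ on every sequence of $[0,1]$-valued revenue functions. For finite $\Pi$, exponential weights gives $\mathrm{Full}(T)\le\sqrt{(T/2)\log|\Pi|}$ (Cesa-Bianchi and Lugosi 2006).

**Theorem 2.** *There is a constant $C$, depending only on $d$ and $Z$, with the following property. In model (1) with $M\ge C\log T$, Algorithm 1 can be run so that*

$$\mathrm{Regret}(T)\le2\,\mathrm{Full}(T)+\sqrt T\exp\!\big(C(\log T)^{d/(d+1)}\big).$$

*This holds for every $n$, every $F$, and all features, price sets and hidden appeals.*

The main step is to show that (3) is holomorphic in both the shares and the local moments of $F$, on a neighborhood whose size does not depend on $n$. Holomorphy in the shares yields bounded reports with bias $1/T$ from $O(\log T)$ customers. Holomorphy in the moments yields rank $T^{o(1)}$, because high moments have exponentially little influence.

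**Remark 1.** The exponent $1/2$ cannot be lowered. Take one product, prices $\{1/2,1\}$, and purchase odds $w\,9^{-p}$. The low price is better at $w=1$, and the high price is better at $w=9$. Draw $w$ IID from these values, with a probability that lies $\Theta(T^{-1/2})$ above or below the point where the prices tie. The usual two-point argument gives regret $\Omega(\sqrt T)$, even if $w$ is revealed after each period.

### 3.3. A Lower Bound on Market Size

**Theorem 3.** *Consider model (1) with $d=1$, $Z=2$, and $F$ known to be the point mass at $-1$. For every integer $k\ge2M$, there are*

$$n\le5k\,(8T)^{4/k}\log(16kT)$$

*products and a fixed set $P\subseteq\{1/2,1\}^n$ with the following property. For every policy, some IID sequence of appeals causes regret at least $17^{-k}T/6$ against the best fixed price vector in $P$.*

If $M=o(\log T)$, take $k=\max\{2M,\lceil\sqrt{\log T}\rceil\}$. Then $n=T^{o(1)}$ and the regret is $T^{1-o(1)}$. On the same instances $\mathrm{Full}(T)\le\sqrt{nT}$, so Theorem 2 gives regret $T^{1/2+o(1)}$ once $M\ge C\log T$. The regret exponent thus falls from $1$ to $1/2$ at market sizes of order $\log T$.

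### 3.4. Price Ladders and Non-IID Features

For quasi-linear demand, the reports have rank two.

**Theorem 4.** *In model (2), for any $\Pi$ and any price sets, Algorithm 1 can be run with regret at most $\mathrm{Reg}^*+O(\sqrt{T\log T})$. In particular, let $x_t\in[-1,1]^m$.*

*(a) If the $P_t$ are closed intervals and the features are arbitrary, the regret is $O(\sqrt{T\log T}+(m+1)\log T)$ against linear rules of bounded Euclidean norm that are feasible in every period.*

*(b) If $P_t$ is a fixed ladder, $\xi_t=f(x_t)$, and the pairs $(x_t,\zeta_t)$ are IID, the regret is $O(\sqrt{T\log T}+\sqrt{(m+1)T})$ against linear rules rounded to the ladder.*

Neither bound involves the eigenvalues of the feature covariance or the number of rungs. Both improve on the exponent $2/3$ in NSW's Theorems 3 and 4.

## 4. Conclusion

Under random-coefficient logit demand, a logarithmic number of customers per period nearly removes the cost of learning from one's own sales. This remains true when the feature model is arbitrarily wrong and the taste distribution is unknown.

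The result is statistical. The algorithm runs $\exp(O(\log^{d+1}T))$ learners, and its constants grow quickly with $d$ and $Z$. Tastes must be bounded and stable over time. An efficient implementation remains open, as does the question of whether the factor $T^{o(1)}$ can be made polylogarithmic.

## Appendix. Proofs

### A.1. Proof of Theorem 1

Fix a period and drop the index $t$. Let $\mathrm E_t$ condition on the past, nature's current choices, and all recommendations $a(g)$. Let $\mathrm E_g$ and $\mathrm E_h$ average over $\mu$. By orthonormality,

$$\mathrm E_g[K(g,h)\psi(g)]=\psi(h)\ \ (\psi\in W),\qquad \mathrm E_hK(g,h)^2=\lambda(g),\qquad\mathrm E_g\lambda(g)\le r.$$

Also $\lambda(g)\ge1$, since the basis can be chosen to contain the constant $1$.

*The average score.* By (A3), write $\hat R_g(a(h))=\phi_h(g)+\epsilon_h(g)$, with $\phi_h\in W$ and $|\epsilon_h|\le\varepsilon$. When (4) is averaged over $g$, the $\phi$ terms cancel, and $\mathrm E_gK(g,g_t)=1$. Hence

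$$|\mathrm E_gS(g)-Y|=\big|\mathrm E_h\epsilon_h(h)-\mathrm E_h\mathrm E_gK(g,h)\epsilon_h(g)\big|\le2\varepsilon\sqrt r.\tag{5}$$

*The score of $g^*$.* We have $\mathrm E_t[K(g^*,g_t)Y]=\mathrm E_h[K(g^*,h)R(a(h))]$. By (A2) and Cauchy–Schwarz,

$$\mathrm E_tS(g^*)\ge R(a(g^*))-2\varepsilon\sqrt{\lambda(g^*)}.\tag{6}$$

*Second moments.* By (A1), the three terms of (4) have second moments at most $B^2$, $B^2\lambda(g)$ and $B^2\lambda(g)$. Therefore

$$\mathrm E_tS(g)^2\le9B^2\lambda(g).\tag{7}$$

*The weights.* Assume first that $\eta B\le1$, and put $u(g)=\mathrm{clip}(\eta S(g))+\chi(g)$. We claim that

$$\mathrm E_tu(g^*)\ge\eta R(a(g^*)).\tag{8}$$

If $\chi(g^*)=2$, then $u(g^*)\ge1\ge\eta B$. Otherwise (8) follows from (6), (7) and $|\mathrm{clip}(x)-x|\le x^2/4$.

For $u\le3$ we have $e^u\le1+u+2u^2$. Moreover $u^2\le2\eta^2S^2+4\chi$. With (5) and (7), this gives

$$\mathrm E_t\log\mathrm E_ge^{u(g)}\le\mathrm E_t\mathrm E_g\big[\eta S+\tfrac{17}4\eta^2S^2+9\chi\big]\le\eta\,\mathrm E_tY+20\eta\varepsilon\sqrt r+66\eta^2B^2r.$$

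Since $\mu_{T+1}(g^*)\le1$, we have $\sum_tu_t(g^*)\le\log N+\sum_t\log\mathrm E_ge^{u_t(g)}$. Taking expectations and using (8),

$$\mathrm E\sum_t\big[R_t(a_t(g^*))-R_t(p_t)\big]\le17B\sqrt{rT\log N}+20\varepsilon\sqrt r\,T.\tag{9}$$

If $\eta B>1$, the right side of (9) exceeds $2BT$, so (9) holds trivially.

Finally, $\pi_t$ and $\nu_{t,g^*}$ are determined before $p_t$ is posted. By (A2),

$$\mathrm E\sum_t\big[R_t(\pi_t)-R_t(a_t(g^*))\big]\le\mathrm{Reg}^*+2\varepsilon T.$$

Adding this to (9) proves the theorem. □

### A.2. Proof of Theorem 2

We use the three lemmas of Section A.5. Take $\rho$ and $B_0$ from Lemma 1, and set $\varepsilon_0=1/(3B_0T)$.

For any taste distribution $F$, let its report at $p'$ be the estimator $\hat H_F(X_1,\dots,X_M)$ of Lemma 2, applied to (3) with tolerance $\varepsilon_0$. If $M\ge C\log T$ with $C$ large enough, then

$$|\mathrm E_y\hat H_F-H_F(y)|\le B_0\varepsilon_0,\qquad|\hat H_F-H_F(\bar X)|\le B_0(\varepsilon_0+C_\rho/M)\le\tfrac12.$$

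All reports therefore lie in $[-1/2,3/2]$, and (A1) holds with $B=3/2$.

Fix the prices and the observed choices. The estimator is a fixed linear combination of derivatives of $H$ in $y$. By Lemmas 1 and 2, the function $F\mapsto\hat H_F$ thus extends holomorphically to the $\rho$-ball around every moment vector $v(F_0)$. The extension is bounded by $B_0+1/2\le2B_0$.

Apply Lemma 3 with tolerance $\varepsilon_0$. It gives a space $W$ and a finite set $G$, neither depending on the prices or choices, with

$$r\le\exp\!\big(C(\log T)^{d/(d+1)}\big),\qquad\log N\le C(\log T)^{d+1}.$$

After restricting $W$ to $G$, condition (A3) holds with error $2B_0\varepsilon_0$. Some $g^*\in G$ has all its reports within $2B_0\varepsilon_0$ of those of the true $F$. Hence (A2) holds with $\varepsilon=3B_0\varepsilon_0=1/T$.

Give the learners the rescaled reports $(\hat R+1/2)/2\in[0,1]$. Then $\mathrm{Reg}^*\le2\,\mathrm{Full}(T)$, and Theorem 1 completes the proof. □

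### A.3. Proof of Theorem 3

*Instances.* Set $\delta=(8T)^{-2/k}$. Let $n_0$ be the least even integer that is at least $4\delta^{-2}\log(16kT)$. Use $k$ categories of $n_0$ products each, so that $n=kn_0$ obeys the stated bound.

Call a vector in $\{\pm1\}^n$ *balanced* if it sums to zero in every category. Feasible prices correspond to balanced vectors $s$, with $p_j=1/2$ if $s_j=1$ and $p_j=1$ otherwise. Let $z_j=p_j\log4$.

In each period one product $J_l$ in each category $l$ has appeal $4/k$. All other products have appeal zero, and the outside option has appeal $1$. Under the reference law $\mathbb P_0$, the tuple $J$ is uniform. For balanced $\theta$, the law $\mathbb P_\theta$ gives $J$ density $1+\prod_l\theta_{J_l}$ with respect to $\mathbb P_0$. The tuples are independent across periods.

*Revenue.* Put $\sigma_l=s_{J_l}$. If $i$ of these signs are positive, (1) gives revenue $k/(2k+i)$. Let $c_l$ be the average of $\theta_js_j$ over category $l$.

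Under $\mathbb P_0$ the vector $\sigma$ is uniform. Given $\sigma$, the $J_l$ are independent, and balance gives $\mathrm E_0[\theta_{J_l}\mid\sigma]=\sigma_lc_l$. Expected revenue under $\mathbb P_\theta$ is therefore $R_0+\gamma\prod_lc_l$, where $R_0$ and $\gamma$ do not depend on $s$ or $\theta$, and

$$|\gamma|=2^{-k}\Big|\sum_{i=0}^k(-1)^i\binom ki\frac k{2k+i}\Big|=\frac{2^{-k}\,k\cdot k!}{(2k)(2k+1)\cdots(3k)}\ge\frac{(6e)^{-k}}3\ge\frac{17^{-k}}3.$$

The vector $s=\theta$, with one category reversed if $\gamma<0$, earns $R_0+|\gamma|$.

*Information.* Call $s$ *uninformed* if $|c_l|\le\delta$ for all $l$. The likelihood ratio of one period's choices is $1+\mathrm E_0[\prod_l\theta_{J_l}\mid\text{choices}]$.

At least $k-M\ge k/2$ categories have no sale. The likelihood depends on their $J_l$ only through $\sigma_l$. Given $\sigma$ and the choices, these $J_l$ are therefore still independent, with $\mathrm E_0\theta_{J_l}=\sigma_lc_l$. At an uninformed price, the two observation laws thus differ in total variation by at most $\delta^{k/2}=1/(8T)$.

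Draw $\theta$ uniformly from the balanced vectors. Under $\mathbb P_0$ the seller's prices are independent of $\theta$. Each $c_l$ is then the mean of $n_0/2$ signs sampled without replacement. By Hoeffding's inequality, some posted price fails to be uninformed with probability at most

$$2kTe^{-n_0\delta^2/4}\le1/8.$$

Couple the runs under $\mathbb P_0$ and $\mathbb P_\theta$ until such a price is posted or their observations differ. Averaged over $\theta$, the same event has probability at most $1/4$ under $\mathbb P_\theta$.

In every period, therefore, $\mathrm E|\prod_lc_l|\le1/4+\delta^k\le1/2$. The average regret is at least $|\gamma|T/2$, so some $\theta$ gives the stated bound. □

### A.4. Proof of Theorem 4

Let $G$ be a grid of mesh at most $1/T$ in $[-\bar b,-\underline b]$, with $N=O(T)$. Set

$$\hat R_{t,g}(p)=p\big(D_t+g(p-p_t)\big).$$

This report is affine in $g$. Conditions (A1)–(A3) hold with $r=2$, $B=O(1)$ and $\varepsilon=p_{\max}^2/T$. Theorem 1 gives the first claim.

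(a) Use the online Newton step with the projection of Luo et al. (2016). Let $\tilde x_t=(1,x_t)$, $V_t=I+\sum_{s\le t}\tilde x_s\tilde x_s^\top$ and $\theta_1=0$. Copy $g$ projects $\theta_t$ onto $\{\theta:\theta^\top\tilde x_t\in P_t\}$ in the $V_{t-1}$-norm, obtaining $\theta_t'$. It recommends $a_t=\theta_t'^\top\tilde x_t$. With $\gamma_t$ the derivative of its report at $a_t$, it sets

$$\theta_{t+1}=\theta_t'+\gamma_tV_t^{-1}\tilde x_t/(2|g|).$$

For a feasible rule $\theta$, let $\Phi_t=\|\theta_t-\theta\|^2_{V_{t-1}}$. Projection does not increase this distance. Expanding $\Phi_{t+1}$ gives

$$\hat R_{t,g}(\pi_t)-\hat R_{t,g}(a_t)=\gamma_t(\pi_t-a_t)-|g|(\pi_t-a_t)^2\le|g|(\Phi_t-\Phi_{t+1})+\frac{\gamma_t^2\,\tilde x_t^\top V_t^{-1}\tilde x_t}{4|g|}.$$

The conditional second moment of $\gamma_t$ is bounded, and $\sum_t\tilde x_t^\top V_t^{-1}\tilde x_t\le\log\det V_T\le(m+1)\log(1+T)$. Hence $\mathrm{Reg}^*=O((m+1)\log T)$.

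(b) Let each copy follow the rule with the highest total past report. The reports of $g^*$ are within $O(1/T)$ of the IID functions $p\mapsto p(bp+f(x_t)+\zeta_t)$. These are Lipschitz in $p$ with a square-integrable constant.

Rounding is monotone, so the rounded linear rules form a VC-subgraph class of index $O(m+1)$. After $t$ periods, the expected largest deviation between empirical and mean revenue over this class is therefore $O(\sqrt{(m+1)/t})$ (van der Vaart and Wellner 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1). The empirical maximizer loses at most twice this amount, plus $O(1/T)$. Summing over $t$ gives $\mathrm{Reg}^*=O(\sqrt{(m+1)T})$. □

### A.5. Lemmas

We first represent taste distributions by local moments. Put $h=1/(4Z)$. Partition $[-1,1]^d$ into finitely many cubes $c$, with centers $\beta_c$ and half-width at most $he^{-2}$. For each multi-index $\alpha$, define

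$$v_{c,\alpha}(F)=\int_c\Big(\frac{\beta-\beta_c}h\Big)^\alpha dF(\beta),\qquad\text{so that }|v_{c,\alpha}(F)|\le e^{-2|\alpha|}.\tag{10}$$

Let $\phi$ be holomorphic on the polydiscs $\|\beta-\beta_c\|_\infty\le h$, with Taylor coefficients $\phi_{c,\alpha}$ in the variable $(\beta-\beta_c)/h$. For a complex $v\in\ell_1$, put $\langle\phi,v\rangle=\sum\phi_{c,\alpha}v_{c,\alpha}$. Cauchy's estimate and termwise integration give

$$|\langle\phi,v\rangle|\le\|v\|_1\sup|\phi|,\qquad\langle\phi,v(F)\rangle=\int\phi\,dF.$$

**Lemma 1 (Holomorphic counterfactuals).** *There are $\rho\in(0,1]$ and $B_0\ge1$, depending only on $d$ and $Z$, with the following property. For all $F_0,z,z',p'$, there is a holomorphic function $H(y,v)$ on*

$$\Delta_\rho\times\{v:\|v-v(F_0)\|_1<\rho\}$$

*with $|H|\le B_0$. It satisfies $H(y,v(F))=H_F(y)$ whenever $y\in\Delta$ and $v(F)$ lies in this ball.*

*Proof.* We write appeals as $w_j=y_je^{u_j}$, which accommodates zero shares. With $\kappa=e^{-2Z}$, define

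$$A_j(u,y,v;z)=\Big\langle\frac{e^{u_j+\beta\cdot z_j}}{\sum_ky_ke^{u_k+\beta\cdot z_k}},\,v\Big\rangle,\qquad\Psi_j=A_j-1+\kappa\Big(\sum_ky_ke^{u_k}-1\Big).$$

*Real solutions.* Suppose $y\in\Delta$, $v=v(F)$ and $u$ is real. Then $\sum_jy_jA_j=1$. So $\Psi=0$ holds exactly when $w\in\Delta$ and every $A_j=1$. In that case $w$ is the inverse of Section 2.3, and

$$e^{-u_j}=\int\frac{e^{\beta\cdot z_j}}{\sum_kw_ke^{\beta\cdot z_k}}\,dF.$$

Conversely, this formula defines a solution. The real solution is therefore unique, and $\|u\|_\infty\le2Z$.

*Uniform bounds.* Fix $y^0\in\Delta$ and $v^0=v(F_0)$, with solution $u^0$ and appeals $w^0$. Take complex $u$ with $\|u-u^0\|_\infty\le1/4$, and $\beta$ in one of the polydiscs.

Each exponent $u_k-u_k^0+\beta\cdot z_k$ has imaginary part at most $1/2$ in absolute value, and real part at least $-Z-1/2$. Hence

$$\mathrm{Re}\sum_ky^0_ke^{u_k+\beta\cdot z_k}\ge e^{-Z-1/2}\cos\tfrac12\ge e^{-Z}/2.$$

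If $\|y-y^0\|_1\le e^{-4Z}/7$, replacing $y^0$ by $y$ changes the sum by at most $e^{3Z+1/2}\|y-y^0\|_1\le e^{-Z}/4$.

On this neighborhood, with $\|v-v^0\|_1\le1$, the maps $\Psi$ and $A(\cdot\,;z')$ are therefore holomorphic and bounded in $\ell_\infty$. Cauchy's estimates bound their first two derivatives on the neighborhood of half the size. All these bounds depend only on $d$ and $Z$.

*Contraction.* At $(u^0,y^0,v^0)$ we have $D_uA=I-Q$, where

$$Q_{jk}=\int\frac{e^{u^0_j+\beta\cdot z_j}}{\sum_iw^0_ie^{\beta\cdot z_i}}\cdot\frac{w^0_ke^{\beta\cdot z_k}}{\sum_iw^0_ie^{\beta\cdot z_i}}\,dF_0.$$

The matrix $Q$ is stochastic, and $Q_{jk}\ge\kappa w^0_k$. So the map $\Gamma=u-\Psi$ has derivative $Q-\kappa\mathbf 1(w^0)^\top$ there, with $\ell_\infty$ operator norm $1-\kappa$.

Put $\tau=\max\{\|y-y^0\|_1,\|v-v^0\|_1\}$. By the derivative bounds, there are constants $\delta>0$ and $C_1\ge1$ such that, for $\tau\le\delta$ and $\|u-u^0\|_\infty\le\delta$,

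$$\|D_u\Gamma\|\le1-\kappa/2,\qquad\|\Gamma(u^0,y,v)-u^0\|_\infty\le C_1\kappa\tau/2.$$

For $\tau\le\delta/C_1$, the map $\Gamma$ is thus a contraction of the $\delta$-ball around $u^0$. Its unique fixed point there lies within $C_1\tau$ of $u^0$. As a uniform limit of holomorphic iterates, the fixed point is holomorphic in $(y,v)$. It is real when $(y,v)$ is real.

*Gluing.* Let $\rho=\delta/(3C_1)$. Suppose $y$ is within $\rho$ of both $y^0$ and $y^1\in\Delta$. By uniqueness of real solutions, the solution $u^1$ at $(y^1,v^0)$ is within $2C_1\rho$ of $u^0$. The fixed point at $(y,v)$ built from $y^1$ is then within $3C_1\rho=\delta$ of $u^0$. It therefore equals the one built from $y^0$.

We obtain a single holomorphic function $u(y,v)$. The function

$$H(y,v)=\sum_jp'_j\,y_j\,A_j(u(y,v),y,v;z')$$

is bounded because $\|y\|_1\le2$, and it agrees with (3). □

**Lemma 2 (Removing sampling bias).** *Let $\rho\in(0,1]$ and $\varepsilon\in(0,1/2)$. There is a constant $C_\rho$, independent of $n$ and $\varepsilon$, such that the following holds for $M\ge C_\rho\log(1/\varepsilon)$. Every holomorphic $H$ with $|H|\le1$ on $\Delta_\rho$ has an estimator $\hat H(X_1,\dots,X_M)$ satisfying*

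$$|\mathrm E_y\hat H-H(y)|\le\varepsilon\quad(y\in\Delta),\qquad|\hat H-H(\bar X)|\le\varepsilon+C_\rho/M.$$

*Here the $X_i$ are independent choices with mean $y$, and $\bar X$ is their average. The estimator is a real linear combination of derivatives of $H$ at $e_0$ along edges of $\Delta$, with coefficients independent of $H$. In particular, it depends only on the restriction of $H$ to $\Delta$.*

*Proof.* *Polynomial approximation.* Put

$$a=\frac\rho{12},\qquad\varphi(t)=-a\log\big(1-(1-e^{-1/a})t\big),\qquad\Lambda=\frac{1-e^{-1-1/a}}{1-e^{-1/a}}>1.$$

Then $\varphi(0)=0$ and $\varphi(1)=1$. For $|t|\le\Lambda$, we have $-a\log2\le\mathrm{Re}\,\varphi\le1+a$ and $|\mathrm{Im}\,\varphi|\le a\pi/2$. So $\varphi(t)$ is within $2a$ of $[0,1]$.

If $y$ is within $\rho/2$ of $\Delta$, convexity shows that $e_0+\varphi(t)(y-e_0)$ is within $\rho/2+5a<\rho$ of $\Delta$. The $\ell$th Taylor coefficient of $t\mapsto H(e_0+\varphi(t)(y-e_0))$ is therefore at most $\Lambda^{-\ell}$ in absolute value. Truncating at order $L$ and setting $t=1$ gives

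$$\mathcal P(y)=\sum_{k=0}^L\frac{c_k}{k!}\,D^kH(e_0)[y-e_0,\dots,y-e_0],$$

where $c_k$ is the sum of the Taylor coefficients of $\varphi^k$ up to order $L$. For some $L=O_\rho(\log(1/\varepsilon))$, we have $|\mathcal P-H|\le\varepsilon$, and hence $|\mathcal P|\le2$, within $\rho/2$ of $\Delta$.

*The estimator.* For $M\ge L$, there is a unique symmetric function of $M$ arguments that is affine in each argument and equals $\mathcal P$ on the diagonal (Ramshaw 1989). Let $\hat H$ be this function. By uniqueness, for every center $y'$,

$$\hat H=\sum_{k=0}^L\ \operatorname*{avg}_{i_1,\dots,i_k\text{ distinct}}\ \frac1{k!}D^k\mathcal P(y')[X_{i_1}-y',\dots,X_{i_k}-y'].\tag{11}$$

Taking $y'=e_0$ shows that $\hat H$ has the stated form. Taking $y'=y$ and using independence gives $\mathrm E_y\hat H=\mathcal P(y)$, which proves the bias bound.

*Boundedness.* Now take $y'=\bar X$. Let $\mathcal A(i_1,\dots,i_k)$ be the array averaged in the $k$th term of (11). Cauchy's estimate on a polydisc of radius $\rho/(4k)$ gives

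$$|\mathcal A|\le\frac{2(4k/\rho)^k}{k!}\le2(4e/\rho)^k.$$

The array sums to zero in each index, because $\sum_i(X_i-\bar X)=0$. We claim that for $M\ge2k$, its average over distinct indices is at most $(2k/M)^{k/2}\max|\mathcal A|$ in absolute value.

Partition the $k$ positions into $b$ blocks. Consider the average of $\mathcal A$ when positions in a block share an index and different blocks have different indices. Suppose some block is a single position. By the zero-sum property, averaging over its index gives $-1/(M-b+1)$ times a sum of $b-1$ averages of the same kind. In each of these, that position has joined another block.

This step contributes a factor at most $(b-1)/(M-b+1)\le2k/M$, and it removes at most two singleton blocks. Starting from $k$ singletons, we can perform it $\lceil k/2\rceil$ times. This proves the claim.

The $k=1$ term of (11) vanishes. Hence

$$|\hat H-\mathcal P(\bar X)|\le2\sum_{k=2}^L\Big(\frac{32e^2k}{\rho^2M}\Big)^{k/2}.$$

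If $M\ge128e^2L/\rho^2$, the $k$th summand is at most $2^{-(k-2)}\cdot32e^2k/(\rho^2M)$. The sum is then $O_\rho(1/M)$. □

**Lemma 3 (Rank and covering).** *Let $\rho\in(0,1]$ and $\varepsilon\in(0,1/2)$. Call a real function $U(F)$ admissible if, for every $F_0$, it agrees on $\{F:\|v(F)-v(F_0)\|_1<\rho\}$ with a holomorphic function of $v$ that is bounded by $1$ on this complex ball. There is a constant $C=C(d,Z,\rho)$ for which the following hold.*

*(a) A single linear space $W$, containing the constants and of dimension at most $\exp(C(\log\frac1\varepsilon)^{d/(d+1)})$, approximates every admissible function uniformly within $\varepsilon$.*

*(b) There is a set $G$ of distributions, with $\log|G|\le C(\log\frac1\varepsilon)^{d+1}$, such that each $F$ has some $g\in G$ with $|U(F)-U(g)|\le\varepsilon$ for all admissible $U$.*

*Proof.* (a) Give the coordinate $i=(c,\alpha)$ the weight $\omega_i=1+|\alpha|$. By (10), the moment vectors are totally bounded in the norm $\sum_ie^{\omega_i}|v_i|$. Partition them into finitely many pieces, each within $\rho/2$ of one of its members $v^0$ in this norm. The number of pieces does not depend on $\varepsilon$.

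On one piece, write $v=v^0+\upsilon$, and use $U$ also for the extension around $v^0$. The function

$$t\mapsto U\big(v^0+(t^{\omega_i}\upsilon_i)_i\big)$$

is holomorphic and bounded by $1$ for $|t|<e$. Its $\ell$th Taylor coefficient is thus at most $e^{-\ell}$ in absolute value. That coefficient is a linear combination of the monomials $\prod_i\upsilon_i^{k_i}$ with $\sum_ik_i\omega_i=\ell$, with coefficients independent of $\upsilon$.

Truncating at $L=\lceil\log(1/\varepsilon)\rceil$, setting $t=1$ and taking real parts gives error at most $\varepsilon$. Let $W$ be spanned by the monomials of weight at most $L$, multiplied by the indicators of the pieces.

For any $s>0$, the number of these monomials is at most $e^{sL}\prod_i(1-e^{-s\omega_i})^{-1}$. The logarithm of the product is

$$\sum_{k\ge1}\frac1k\sum_ie^{-sk\omega_i}\le C\sum_{k\ge1}\frac{e^{-sk}}{k\,(1-e^{-sk})^d}\le Cs^{-d}\sum_{k\ge1}k^{-d-1}.$$

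Choosing $s=L^{-1/(d+1)}$ proves (a).

(b) The Schwarz lemma gives $|U(F)-U(F')|\le(2/\rho)\|v(F)-v(F')\|_1$. It therefore suffices to split the moment vectors into sets of $\ell_1$ diameter at most $\varepsilon\rho/2$, and to choose one distribution from each.

By (10), the coordinates with $|\alpha|>C\log(1/\varepsilon)$ contribute at most $\varepsilon\rho/4$ to any distance. There are $I=O(\log^d(1/\varepsilon))$ remaining coordinates, each in $[-1,1]$. A grid of mesh $\varepsilon\rho/(4I)$ on them has $\exp(O(\log^{d+1}(1/\varepsilon)))$ cells. This proves (b). □
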